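# Adjusting transformed cumulative hazard estimates for many covariates: lower bounds and matching estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many effect measures in survival analysis solve differential equations driven by cumulative hazards. Ryalen, Stensrud and Røysland estimate them at the root-$n$ rate from Aalen's additive model with a fixed number $p$ of covariates. We determine how fast $p$ can grow when the solution is averaged over the $n$ individuals. We assume bounded hazards, at-risk probabilities bounded away from zero, coefficients of linear growth and a known initial value. For each $s>1$ we give an equation of Hölder smoothness $s$ for which, with $p$ balanced strata, every estimator has worst-case mean absolute error of order at least
$$n^{-1/2}+\Big(\frac{p}{n\log n}\Big)^{s/2}+\Big(\frac pn\Big)^{s}.$$
We attain this rate for all $p\le n$, every equation of this smoothness, and every design with leverages $O(p/n)$. The estimator runs the plugin recursion in a larger, linear system. For commuting coefficients the sharp exponent is $s+1$. Affine equations retain the root-$n$ rate for $p\le cn/\log n$, and with balanced strata no nontrivial equation allows a larger order.

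## 1. Outline

One reason to model hazards is that they are easy to adjust for covariates. The fitted hazards can then be converted to a more interpretable scale and averaged over the study population. Ryalen, Stensrud and Røysland [1] gave a general method for the conversion: write the parameter as the solution of a differential equation, and replace the cumulative hazards that drive it by estimates. They proved asymptotic normality for twice continuously differentiable coefficients and verified their conditions for Aalen's regression. Tests are developed in [2]. Both papers keep the number of covariates fixed.

A convincing adjustment often needs many covariates, so we ask how many the method can accommodate after any conceivable improvement. The answer depends on the equation. For coefficients of smoothness $s$ the limit is $p\asymp n^{1-1/s}\log n$, and commuting coefficients gain exactly one derivative. In particular, under the smoothness assumed in [1], no estimator can guarantee the root-$n$ rate for $p=n^a$ with $a>1/2$.

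The closest results concern functions of finite-dimensional vectors. Two-step estimators acquire a first-order bias at $p\asymp\sqrt n$ [3], and the jackknife reaches about $n^{2/3}$ for smooth estimating equations [4]. The exponent $1-1/s$ occurs for smooth functionals of a Gaussian mean [5]. Logarithmic gains from polynomial approximation, with lower bounds from matched priors, go back to [6, 7]. The resolution (3) below is known from binomial mixtures [8, 9], and treatment effects with many strata are studied in [10]. Our lower bounds adapt the matched-prior method of these papers.

The main work is to show that the lower bounds are sharp. Our parameter depends nonlinearly on whole hazard functions, which have no smoothness, and the design and censoring are general. To our knowledge, the earlier estimators do not cover this situation. We use Koopman's idea of representing a nonlinear flow by a linear one [11], together with the martingale structure of product-limit estimators [12].

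## 2. Parameters

We observe $n\ge2$ independent individuals on $[0,1]$. Individual $i$ has fixed covariates $u_i\in\mathbb R^p$, counting processes $N^{i1},\dots,N^{ik}$ without common jumps, and predictable at-risk indicators $Y^{ij}$. The intensity of $N^{ij}$ is $Y^{ij}_t\alpha^{ij}_t$, where
$$\alpha^{ij}_t=u_i^\top\beta^j_t,\qquad 0\le\alpha_t^{ij}\le L,\qquad P(Y_t^{ij}=1)\ge 1/L. \tag{1}$$
The functions $\beta^j$ are deterministic and measurable, and $L\ge6$ is known. Let $\mathcal P$ be the set of all such laws. The index $j$ can label causes of failure or treatment arms. In the latter case $Y^{ij}$ includes the indicator of receiving treatment $j$, whose probability need not be modelled.

Put $A^{ij}_t=\int_0^t\alpha^{ij}_r\,dr$, with $\alpha^{i0}=1$ so that $A^{i0}_t=t$. A *system* consists of a known $x_0\in\mathbb R^d$ and locally Lipschitz vector fields $F_0,\dots,F_k$ of linear growth. It defines
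$$X^i_t=x_0+\sum_{j=0}^k\int_0^tF_j(X^i_r)\,dA_r^{ij},\qquad \theta=\frac1n\sum_{i=1}^n h(X_1^i), \tag{2}$$
where $h(x)$ is the first coordinate of $x$. The system is *nontrivial* if $h(X_1)$ is not the same for all hazards with values in $[0,L]$. We study
$$\mathrm{Risk}=\inf_T\sup_{P\in\mathcal P}E|T-\theta|,$$
where the infimum is over all estimators.

We assume that the design has rank $p$ and change basis so that $\sum_iu_iu_i^\top=I$. Then $|u_i|^2$ is the leverage of individual $i$. Define
$$m=\frac1{\max_i|u_i|^2},\qquad \omega=\min\{m,\sqrt{m\log n}\}. \tag{3}$$
We have $1\le m\le n/p$, and $m\asymp n/p$ when all leverages are $O(p/n)$. The design is *stratified* if the original covariates indicate membership of $p$ groups whose sizes differ by at most one. In that case $m=\lfloor n/p\rfloor$.

### 2.1. Affine systems

The fields are affine in the equations that [1] gives for survival, relative survival, restricted mean survival, life expectancy difference, cumulative incidence and mean frequency.

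### 2.2. Smooth and commuting systems

Let $s>1$. A function is of class $\mathcal C^s$ if its derivatives of order $\lceil s\rceil-1$ exist and are locally Hölder with exponent $s-\lceil s\rceil+1$. Thus $\mathcal C^2$ contains all twice continuously differentiable functions. A system of class $\mathcal C^s$ *commutes* if $(\nabla F_j)F_l=(\nabla F_l)F_j$ for all $0\le j,l\le k$.

### 2.3. The cost of excess risk

Let $f$ be a compactly supported $\mathcal C^s$ function that equals $(1/2-x)_+^s$ on $[0,1]$. If $S$ is a survival function, $f(S_t)$ is a cost incurred when the risk exceeds one half. Take $k=1$ and $X=(H,S)$, with $H_0=0$, $S_0=1$ and $dS=-S\,dA$. We may accumulate the cost over time or over events:
$$\text{(I)}\quad dH_t=f(S_t)\,dt,\qquad\qquad \text{(II)}\quad dH_t=f(S_t)S_t\,dA_t.$$
Both systems are of class $\mathcal C^s$. System (II) commutes, since $F_0=0$.

## 3. Lower bounds

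Throughout, the positive constants $c$ and $C$ depend only on the system, $s$ and $L$. All proofs are in the Appendix.

**Theorem 1.** *Suppose that the design is stratified, with $1\le p\le n$.*

*(i) Every nontrivial system has $\mathrm{Risk}\ge c\,(n^{-1/2}+e^{-5m})$.*

*(ii) For $s>1$, system (I) has $\mathrm{Risk}\ge c\,(n^{-1/2}+\omega^{-s})$, and system (II) has $\mathrm{Risk}\ge c\,(n^{-1/2}+\omega^{-s-1})$.*

**Remark 1.** The two obstructions have different causes. The term $e^{-5m}$ comes from unknown censoring. The powers of $\omega$ come from the transformation, and are present for ordinary survival times with complete follow-up on $[0,1]$.

## 4. Lifted plugin estimators

We first need cumulative hazard estimates. Let $\hat\Gamma^j_t=\sum_iY^{ij}_tu_iu_i^\top$. When $p$ is close to $n$ this matrix may be singular with high probability. We let $(\hat\Gamma_t^j)^+$ invert the eigenvalues that are at least $1/(4L)$ and set the others to zero. Put
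$$\hat A^{ij}_t=\sum_{l=1}^n\int_0^tu_i^\top(\hat\Gamma^j_r)^+u_l\,dN_r^{lj},\qquad \hat A^{i0}_t=t. \tag{4}$$
This is Aalen's estimator whenever no eigenvalue is discarded. The following bound on the discarded part has no factor depending on the dimension, which lets us cover all $p\le n$.

**Lemma 1.** *Let $Q^j_t$ be the projection onto the eigenspaces of $\hat\Gamma^j_t$ with eigenvalues below $1/(4L)$, and let $\kappa=1/(1600L^2)$. For every deterministic $w\in\mathbb R^p$,*
$$E|Q^j_tw|^2\le2e^{-\kappa m}|w|^2.$$

Next we rewrite the system. For a general $\mathcal C^s$ system put $\gamma=s$.

For a commuting system put $\gamma=s+1$. The flows of the fields then commute, so $\Phi(a)=e^{a_0F_0}\cdots e^{a_kF_k}x_0$ satisfies $\partial_j\Phi=F_j\circ\Phi$. Hence $\Phi$ is of class $\mathcal C^{s+1}$ and $X^i_t=\Phi(A^i_t)$. We take $A^i$ as the state, with constant fields, $d=k+1$, and $h\circ\Phi$ in place of $h$.

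In both cases all trajectories lie in a known compact set. We multiply $F$ and $h$ by a smooth cutoff equal to one near this set, rescale the state, and extend periodically. This leaves $\theta$ unchanged. We may therefore assume that $F$ and $h$ are $\mathcal C^\gamma$ functions on the torus $(\mathbb R/2\pi\mathbb Z)^d$.

The *degree* of a trigonometric polynomial is the largest Euclidean length of its frequencies. Let $\Omega=c_0\omega$, and let $\tilde F_j$ and $\tilde h$ be coordinatewise best uniform approximations of $F_j$ and $h$ of degree at most $c_1\Omega$. The small constants $c_0,c_1$ are chosen in the Appendix. Let $\mathcal H$ be the space of real trigonometric polynomials of degree at most $\Omega$, with the normalized $L^2$ inner product and orthogonal projection $\Pi$. Define
$$D_jg=\tilde F_j\cdot\nabla g,\qquad B_j=\Pi D_j|_{\mathcal H},$$
and define $Z_0\in\mathcal H$ by $\langle Z_0,g\rangle=\Pi g(x_0)$.

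**Definition 1.** The *lifted plugin estimator* is given by
$$\hat Z^i_t=Z_0+\sum_{j=0}^k\int_0^tB_j^*\hat Z^i_{r-}\,d\hat A^{ij}_r,\qquad \hat\theta=\frac1n\sum_{i=1}^n\big[\langle\hat Z^i_1,\tilde h\rangle\big]_R. \tag{5}$$
Here $[\,\cdot\,]_R$ truncates to $[-R,R]$, and $R=e^{\kappa m/4}$. If $\Omega$ is below a constant $\Omega_0$, we put $\hat\theta=0$ instead.

For an affine system we skip the rewriting and the approximation. We always use (5), with $\mathcal H$ the affine functions, the Euclidean inner product of their coefficients, $\Pi=I$ and $\Omega=1$. Then $\langle\hat Z^i_t,g\rangle=g(\hat X^i_t)$, where $\hat X^i$ is the plugin estimator of [1] driven by (4).

Equation (5) is a linear recursion over the event times, with a constant-coefficient equation between them. Its dimension is $O(\Omega^d)$.

**Theorem 2.** *For every design of rank $p$ and every $s>1$,*
$$\sup_{P\in\mathcal P}E|\hat\theta-\theta|\le C(n^{-1/2}+\delta),\qquad
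\delta=\begin{cases}\omega^{-s}&\text{for a }\mathcal C^s\text{ system},\\ \omega^{-s-1}&\text{for a commuting }\mathcal C^s\text{ system},\\ e^{-\kappa m/8}&\text{for an affine system}.\end{cases}$$

When $\delta$ is negligible we also obtain a normal limit. Let $M^{ij}=N^{ij}-\int Y^{ij}\alpha^{ij}dt$, let $\varphi^i_{t,1}$ be the flow of (2) from time $t$ to time $1$, and put
$$\ell^{ij}_t=F_j(X^i_t)\cdot\nabla(h\circ\varphi^i_{t,1})(X^i_t),\qquad w^j_t=(E\hat\Gamma^j_t)^{-1}\sum_i\ell^{ij}_tu_i.$$

**Theorem 3.** *Fix a system as in Theorem 2. Along any sequence of designs and laws in $\mathcal P$ with $\sqrt n\,\delta\to0$,*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\sum_{j=1}^k\int_0^1u_i^\top w^j_t\,dM^{ij}_t+o_P(1). \tag{6}$$
*The variance $\sigma_n^2$ of the leading term is bounded. If it is also bounded away from zero, then $\sqrt n(\hat\theta-\theta)/\sigma_n$ converges in law to $N(0,1)$.*

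## 5. Performance

### 5.1. The number of covariates

For stratified designs, Theorems 1 and 2 give the following conditions for $\mathrm{Risk}=O(n^{-1/2})$.

| Systems | Condition |
|---|---|
| Every $\mathcal C^s$ system | if and only if $p=O(n^{1-1/s}\log n)$ |
| Every commuting $\mathcal C^s$ system | if and only if $p=O(n^{1-1/(s+1)}\log n)$ |
| Any given nontrivial affine system | if $p\le cn/\log n$, and only if $p=O(n/\log n)$ |

The conditions are sufficient for every design with leverages $O(p/n)$. In stratified designs, a nontrivial $\mathcal C^s$ system has $\mathrm{Risk}\to0$ if and only if $p=o(n)$.

For $s>2$, system (I) meets the smoothness assumption of [1, Theorem 2]. Given $a>1/2$, we can choose such an $s$ with $1-1/s<a$. This proves the claim in Section 1 about $p=n^a$.

### 5.2. Comparison with the original plugin estimator

Without lifting, the plugin estimator can fail beyond $p\asymp\sqrt n$ even for infinitely smooth fields. Write the restricted mean time to the first event as $\int_0^1e^{-A_t}dt$, with $A$ as a state variable. Take equal strata and fully observed Poisson processes of rate one. Then $m\hat A^i_t$ is Poisson with mean $mt$, so the averaged plugin estimator has bias
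$$\int_0^1\Big(e^{-mt(1-e^{-1/m})}-e^{-t}\Big)dt=\big(1-2/e+o(1)\big)\frac{p}{2n}$$
as $m\to\infty$. The same parameter solves an affine system, which allows $p\le cn/\log n$. With many covariates, the choice of equation therefore affects the rate.

### 5.3. Limitations

The lower bounds concern stratified designs, and other designs may be easier. Singular equations, such as the life expectancy ratio started at time zero, are not covered. We have not optimized the tuning constants or studied estimation of $\sigma_n^2$.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Each stratum has at most $2m$ members, and its law can be chosen freely subject to (1). Draw these laws independently across strata, either from a prior $\mu_+$ or from a prior $\mu_-$. Write $E_\pm$ for the resulting expectations and $\mathrm{TV}$ for the total variation distance between the two laws of the data. Since $\theta$ is bounded, we may truncate any estimator $T$ to its range, and then $|E_+T-E_-T|\le C\,\mathrm{TV}$. The triangle inequality gives
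$$2\,\mathrm{Risk}\ge|E_+\theta-E_-\theta|-C\,\mathrm{TV}. \tag{7}$$

**Part (i).** Choose hazard vectors $\alpha^{(0)},\alpha^{(1)}$ that give different values $\vartheta_0,\vartheta_1$ of $h(X_1)$. By continuity we may take them bounded away from zero.

Divide the segment between them into $\lceil\sqrt n\rceil$ equal parts. On one part the parameter changes by at least $cn^{-1/2}$. Give all individuals fully observed independent Poisson processes, with hazards at one endpoint of this part or at the other. The Kullback–Leibler divergence between the two samples is bounded. The two-point bound [13, Theorem 2.2] gives $\mathrm{Risk}\ge cn^{-1/2}$.

Now let each member of a stratum be censored at time zero with probability $1-\pi$, and otherwise be fully observed with hazards $\alpha^{(b)}$, where $b\in\{0,1\}$. The law $P_{\pi,b}$ of the stratum is a polynomial in $\pi$ of degree at most $J=2m$, and $P_{0,0}=P_{0,1}$.

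Let $\pi_l=1/2+l/(2J)$ for $0\le l\le J$. These values satisfy (1). Lagrange's formula gives $P_{0,b}=\sum_lz_lP_{\pi_l,b}$, where $\sum_lz_l=1$ and
$$V:=\sum_l|z_l|\le\sum_l\frac{(2J)^J}{l!(J-l)!}=\frac{(4J)^J}{J!}\le(4e)^{2m}\le e^{5m}.$$
Put signed mass $z_l/V$ at $(\pi_l,1)$ and $-z_l/V$ at $(\pi_l,0)$. The positive and negative parts $\mu_\pm$ of this measure are probability measures, and they give the same law of the data. Moreover, $E_+\theta-E_-\theta=(\vartheta_1-\vartheta_0)/V$. Now (7) gives $\mathrm{Risk}\ge ce^{-5m}$.

**Part (ii).** For $q\in[1/4,3/4]$, use the survival function $S_t=1-2q\min(t,1/2)$ without censoring. Its hazard is at most $6$ and its at-risk probability is at least $1/4$, so (1) holds. For systems (I) and (II), respectively, $H_1$ equals
$$\vartheta(q)=\tfrac12(q-\tfrac12)_+^s+\frac{(q-\frac12)_+^{s+1}}{2q(s+1)},\qquad\qquad\vartheta(q)=\frac{(q-\frac12)_+^{s+1}}{s+1}.$$
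Let $\gamma=s$ and $\gamma=s+1$, respectively, and put $q(z)=\frac12+\frac14\sin z$.

There is a real Schwartz function $\psi$ whose Fourier transform vanishes on $[-1,1]$ and for which $\int\psi(x)x_+^\gamma dx\ne0$. Otherwise the tempered distribution $x_+^\gamma$ would have a compactly supported Fourier transform, and would be analytic. Since $\int\psi=0$, we can scale $\psi$ so that its positive and negative parts $\psi_\pm$ are probability densities.

Let $\nu=C_0\omega$, and let $\mu_\pm$ be the law of $q(x/\nu)$ when $x$ has density $\psi_\pm$. As $\nu\to\infty$, the function $\nu^\gamma\vartheta(q(x/\nu))$ tends to a positive multiple of $x_+^\gamma$ and is bounded by $C|x|^\gamma$. By dominated convergence, for all sufficiently large $C_0$,
$$|E_+\theta-E_-\theta|\ge c\nu^{-\gamma}, \tag{8}$$
with $c$ independent of $C_0$.

Given which individuals fail, the law of the failure times does not depend on $q$. Thus, for any event $\mathcal A$ in one stratum, $z\mapsto P_{q(z)}(\mathcal A)$ is a trigonometric polynomial of degree at most $2m$. If $|\operatorname{Im}z|=y\le1$, then $q(z)$ and $1-q(z)$ have real parts at least $1/10$ and imaginary parts at most $0.3y$ in modulus. Hence
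$$|P_{q(z)}(\mathcal A)|\le\big(|q(z)|+|1-q(z)|\big)^{2m}\le(1+y^2)^{2m}\le e^{2my^2}.$$
Shifting the contour by $y=|\lambda|/(4m)$ bounds the Fourier coefficient at frequency $\lambda$, $|\lambda|\le 2m$, by $e^{-\lambda^2/(8m)}$. Integration against $\psi$ removes all frequencies $|\lambda|\le\nu$. Summing the total variation distances over the strata gives
$$\mathrm{TV}\le2p\sum_{\nu<|\lambda|\le2m}e^{-\lambda^2/(8m)}.$$
If $\omega=m$ and $C_0\ge2$, the sum is empty. Otherwise $\mathrm{TV}\le8n^{1-C_0^2/8}$. Since $\nu\le C_0n$, a large fixed $C_0$ makes $C\,\mathrm{TV}$ at most half the right side of (8), for all $n\ge2$. Thus (7) gives $\mathrm{Risk}\ge c\omega^{-\gamma}$. Part (i) supplies the term $n^{-1/2}$. ∎

### A.2. Proof of Lemma 1

Fix $t$ and $j$ and omit them. The indicators $Y^i$ are independent. Let $q=\lfloor m/(400L)\rfloor$, and let $g$ be an $\mathbb R^p$-valued polynomial in them of degree at most $q$, with $E|g|^2=1$. Let $g_i$ be obtained from $g$ by averaging over $Y^i$.

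Each term of the orthogonal Hoeffding decomposition of $g$ [14] involves at most $q$ variables, so $\sum_iE|g-g_i|^2\le q$. Consequently $\sum_iE\{u_i^\top(g-g_i)\}^2\le q/m$. We use the triangle inequality twice, the independence of $Y^i$ and $g_i$, and $\sum_i(u_i^\top g)^2=|g|^2$:
$$\big(E\,g^\top\hat\Gamma g\big)^{1/2}\ge\Big(\frac1L\sum_iE(u_i^\top g_i)^2\Big)^{1/2}-\sqrt{\frac qm}\ge\frac1{\sqrt L}-2\sqrt{\frac qm}\ge\frac{0.9}{\sqrt L}.$$
Put $x=1/(4L)$. Since $0\preceq\hat\Gamma\preceq I$,
$$E|(I-\hat\Gamma)g|^2\le E\,g^\top(I-\hat\Gamma)g\le1-3x\le(1-x)^3.$$
By homogeneity we can apply this successively to $(I-\hat\Gamma)^rw$ for $0\le r<q$. We obtain
$$(1-x)^{2q}E|Qw|^2\le E|(I-\hat\Gamma)^qw|^2\le(1-x)^{3q}|w|^2.$$
Finally, $(1-x)^q\le e^{-xq}\le2e^{-\kappa m}$. ∎

### A.3. Proof of Theorem 2

Except in the affine case, we may assume $\Omega\ge\Omega_0$, since otherwise the claim follows from boundedness of $\theta$. We choose $c_1$ first, then $c_0\le1$, and then $\Omega_0$. The constants that determine the choice of $c_0$ do not depend on it. Note that
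$$\Omega\le m\le n,\qquad \Omega^2/m= c_0^2\min(m,\log n). \tag{9}$$
We omit the index $i$ from estimates that hold uniformly in $i$. For affine systems only Steps 2–4 are needed.

**Step 1: analytic extension of the coefficients.** We use two classical facts [15]. By Jackson's theorem, the best approximation $f_\nu$ of degree $\nu\ge1$ to a periodic $\mathcal C^\gamma$ function satisfies $\|f-f_\nu\|_\infty\le C\nu^{-\gamma}$. By Bernstein's inequalities, a trigonometric polynomial $g$ of degree $\nu$ satisfies $|\nabla^lg(z)|\le C\nu^le^{\nu|\operatorname{Im}z|}\|g\|_\infty$ for $l\le2$.

Let $\rho=\frac12\min(\gamma-1,1)$. If $3\le\nu'\le\nu$ and $|\operatorname{Im}z|\le\rho\nu^{-1}\log\nu$, then $e^{\nu'|\operatorname{Im}z|}\le(\nu')^\rho$. Hence
$$|\nabla^l(f_{\nu'}-f_{\nu'/2})(z)|\le C(\nu')^{l-1-\rho}.$$
Summing over $\nu'=\nu,\nu/2,\dots$ shows that, on this strip,
$$|f_\nu|+|\nabla f_\nu|\le C,\qquad|\nabla^2f_\nu|\le C\nu^{1-\rho}. \tag{10}$$
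Summing the higher dyadic blocks at real points shows that $f_\nu\to f$ in $C^1$.

Apply this to $F$ and $h$ with $\nu=c_1\Omega$. Let $\Lambda$ bound the derivative of $\sum_j\alpha^j_t\tilde F_j$ on the strip. By (10), it can be chosen independently of $\nu$. Set
$$K=6(d+1)+4\gamma,\qquad\eta=\frac{K\log\Omega}{\Omega},\qquad c_1=\frac{\rho e^{-\Lambda}}{2K}.$$
For $\Omega_0$ large, $\eta\le1$ and (10) holds on $|\operatorname{Im}z|\le\eta e^\Lambda$.

Let $\phi_{r,t}$ be the flow of $\sum_j\alpha^j\tilde F_j$, and let $\tilde X_t=\phi_{0,t}(x_0)$. Gronwall's inequality gives
$$|\tilde h(\tilde X_1)-h(X_1)|\le C\Omega^{-\gamma}. \tag{11}$$
The field is real at real points, so its imaginary part is at most $\Lambda|\operatorname{Im}z|$. Therefore $|\operatorname{Im}\phi_{r,t}(z)|\le e^{\Lambda(t-r)}|\operatorname{Im}z|$ whenever $|\operatorname{Im}z|<\eta e^{\Lambda r}$.

For periodic holomorphic functions $g$ that are real at real points, and $0<b\le1$, write
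$$|g|_{t,b}=\sup\{|g(z)|:|\operatorname{Im}z|<b\eta e^{\Lambda t}\}.$$
The flow bound and Cauchy's estimate give, for $r\le t$ and $b'<b$,
$$|g\circ\phi_{r,t}|_{r,b}\le|g|_{t,b},\qquad|D_jg|_{t,b'}\le\frac{C|g|_{t,b}}{(b-b')\eta}. \tag{12}$$
The Fourier coefficient of $g$ at $\lambda$ is at most $e^{-\eta|\lambda|/2}|g|_{t,1/2}$ in modulus. Thus
$$\|(I-\Pi)g\|_{C^1}\le C\eta^{-d-1}e^{-\eta\Omega/4}|g|_{t,1/2}\le C\Omega^{-\gamma-(d+1)/2}|g|_{t,1/2}. \tag{13}$$

**Step 2: the noise.** For $j\ge1$, decompose $\hat A^{ij}=A^{ij}+W^{ij}-\int\epsilon^{ij}dt$, where
$$W^{ij}=\sum_l\int u_i^\top(\hat\Gamma^j)^+u_l\,dM^{lj},\qquad\epsilon^{ij}_t=u_i^\top Q^j_t\beta^j_t.$$
Set $W^{i0}=\epsilon^{i0}=0$. Martingales with different $j$ have no common jumps.

For predictable processes $g_i$, put $y=\sum_ig_iu_i$. The predictable variation of $\sum_i\int g_i\,dW^{ij}$ has density at most
$$L\,y^\top(\hat\Gamma^j)^+\hat\Gamma^j(\hat\Gamma^j)^+y\le4L^2|y|^2.$$
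Since $|u_i|^2\le1/m$ and $|y|^2\le\sum_ig_i^2$, we get
$$d\langle W^{ij}\rangle_t\le\frac Cm\,dt,\qquad E\Big(\frac1n\sum_i\int_0^1g_i\,dW^{ij}\Big)^2\le\frac Cn\max_i\int_0^1Eg_i^2\,dt. \tag{14}$$
Also $|\beta^j_t|^2=\sum_i(\alpha^{ij}_t)^2\le nL^2$, so Lemma 1 gives
$$\frac1n\sum_iE|\epsilon^i_t|^2\le Ce^{-\kappa m}. \tag{15}$$

**Step 3: removing the drift error.** We have
$$\|Z_0\|^2\le C\Omega^d,\qquad\|B_j\|\le C\Omega,\qquad|\langle B_jg,g\rangle|\le C\|g\|^2\quad(g\in\mathcal H). \tag{16}$$
The last bound follows from $\langle B_jg,g\rangle=-\frac12\langle g\operatorname{div}\tilde F_j,g\rangle$. For affine systems (16) is immediate.

Let $\bar Z$ solve the linear equation in (5) with driver $A+W$. By Itô's formula, (14) and (16), the compensator of $\|\bar Z\|^2$ has density at most $C(1+\Omega^2/m)\|\bar Z\|^2$. Discounting at this rate gives a nonnegative local supermartingale, so
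$$\sup_tE\|\bar Z_t\|^2\le\mathcal E:=C\Omega^de^{C\Omega^2/m}. \tag{17}$$
We take $C\ge1$, so that $\mathcal E\ge1$.

Let $\tau=\inf\{t:\int_0^t|\epsilon_r|dr\ge1/R\}$ and $\epsilon'=\epsilon1_{[0,\tau]}$. Let $Z'$ have driver $A+W-\int\epsilon'dt$. Then $Z'=\hat Z$ on $\{\tau>1\}$. The process $V=R(Z'-\bar Z)/\Omega$ starts at zero and satisfies
$$dV=\sum_jB_j^*V_-\,(dA^j+dW^j-\epsilon'^jdt)-\frac R\Omega\sum_j\epsilon'^jB_j^*\bar Z\,dt.$$
The argument for (17) applies to $\|\bar Z\|^2+\|V\|^2$, with rate $C(1+\Omega^2/m+R|\epsilon'_t|)$. Since $\int R|\epsilon'|dt\le1$, it gives $E\|V_1\|^2\le\mathcal E$, after enlarging the constants in $\mathcal E$.

Truncation is $1$-Lipschitz, and $|[x]_R-x|\le x^2/R$. Therefore
$$E\big|[\langle\hat Z_1,\tilde h\rangle]_R-\langle\bar Z_1,\tilde h\rangle\big|\le2R\,P(\tau\le1)+C\Omega\sqrt{\mathcal E}/R+C\mathcal E/R.$$
By (15) and Markov's inequality, the average of $P(\tau\le1)$ over $i$ is at most $CR^2e^{-\kappa m}=CR^{-2}$. With $\bar\theta=n^{-1}\sum_i\langle\bar Z^i_1,\tilde h\rangle$, we conclude that
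$$E|\hat\theta-\bar\theta|\le C\Omega\mathcal E/R\le Ce^{-\kappa m/8}\le C\delta. \tag{18}$$
The middle inequality holds by (9) if $c_0$ is small, and directly in the affine case. It remains to study $\bar\theta$.

**Step 4: a first variance bound.** Let $Z$ be the deterministic solution with driver $A$. Let $v$ solve $\dot v_t=-\sum_j\alpha^j_tB_jv_t$ with $v_1=\Pi\tilde h$. By (16), $\|Z_t\|^2\le C\Omega^d$ and $\|v_t\|\le C$. Integration by parts gives
$$\langle\bar Z_1-Z_1,\tilde h\rangle=\sum_{j\ge1}\int_0^1\langle\bar Z_{t-},B_jv_t\rangle\,dW^j_t. \tag{19}$$
By (14) and (17),
$$E\Big(\bar\theta-\frac1n\sum_i\langle Z^i_1,\tilde h\rangle\Big)^2\le\frac{C\Omega^2\mathcal E}n. \tag{20}$$
For affine systems, $\langle Z_1^i,\tilde h\rangle=h(X^i_1)$ and $\Omega^2\mathcal E\le C$. This completes the proof in that case.

**Step 5: transport along the flow.** Suppose $|g|_{t,1/2}<\infty$, and put $g_r=g\circ\phi_{r,t}$. Then $\partial_rg_r=-\sum_j\alpha^j_rD_jg_r$ for almost every $r$. Since $\langle B_j^*\bar Z,g_r\rangle=\langle\bar Z,D_j\Pi g_r\rangle$, integration by parts gives
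$$\langle\bar Z_t,g\rangle=g(\tilde X_t)+\sum_{j\ge1}\int_0^t\langle\bar Z_{r-},D_jg_r\rangle\,dW^j_r-\Delta, \tag{21}$$
where
$$\Delta=(I-\Pi)g_0(x_0)+\sum_{j\ge0}\int_0^t\langle\bar Z_{r-},D_j(I-\Pi)g_r\rangle\,d(A^j+W^j)_r.$$
By (12)–(14) and (17),
$$E\Delta^2\le C\mathcal E\,\Omega^{-2\gamma-d-1}|g|_{t,1/2}^2. \tag{22}$$
The same computation with $W=0$ applies to $Z$, with $C\Omega^d$ in place of $\mathcal E$. Together with (11), it gives
$$|\langle Z_1,\tilde h\rangle-h(X_1)|\le C\Omega^{-\gamma}. \tag{23}$$

**Step 6: small $m$.** Put $a=1/(d+3+2\gamma)$. By (9), we can take $c_0$ so small that $\mathcal E\le C\Omega^dn^{a/2}$. If $m\le n^a$, then $\Omega\le n^a$, and hence $\Omega^2\mathcal E/n\le C\Omega^{-2\gamma}$. The claim follows from (18), (20) and (23).

**Step 7: large $m$.** Suppose $m>n^a$. The bound (20) is now too crude. For $\Omega_0$ large we have $\Omega=c_0\sqrt{m\log n}\ge n^{a/2}$, and so
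$$\mathcal E\le C\Omega^{d+1},\qquad\eta^2m\ge\frac{K^2a}{2c_0^2}\log\Omega. \tag{24}$$
We claim that $\bar Z$ has bounded second moments on analytic test functions:
$$E\langle\bar Z_t,g\rangle^2\le C|g|_{t,1}^2. \tag{25}$$
By (14), (21), (22) and (24),
$$E\langle\bar Z_t,g\rangle^2\le C|g|^2_{t,1/2}+\frac Cm\sum_{j\ge1}\int_0^tE\langle\bar Z_r,D_j(g\circ\phi_{r,t})\rangle^2dr.$$
Let $|g|_{t,1}=1$ and iterate this inequality $J$ times. After $l$ iterations, the test function $G$ has undergone $l$ compositions and $l$ differentiations, at times $r_l<\dots<r_1<t$. Using (12) with $b-b'=1/(2l)$ at each differentiation gives $|G|_{r_l,1/2}\le(Cl/\eta)^l$.

There are $k^l$ choices of indices, and the ordered times have volume at most $1/l!\le(e/l)^l$. We bound the final term by (17). This yields
$$E\langle\bar Z_t,g\rangle^2\le C+C\sum_{l=1}^{J-1}\Big(\frac{C_1l}{\eta^2m}\Big)^l+\mathcal E\Big(\frac{C_1J}{\eta^2m}\Big)^J,$$
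with $C_1$ independent of $c_0$. Take $J=\lfloor\eta^2m/(eC_1)\rfloor$. The right side is then at most $C+\mathcal Ee^{-J}$, which is bounded by (24) if $c_0$ is small. This proves (25).

Put $G^j_t=D_j(\tilde h\circ\phi_{t,1})$. By (10) and the bound $e^\Lambda$ on the derivative of the flow, $|G^j_t|_{t,1}\le C$. Apply (21) with $t=1$ and $g=\tilde h$, average over $i$, and use (11), (22) and (24):
$$E\Big|\bar\theta-\theta-\frac1n\sum_{i}\sum_{j\ge1}\int_0^1\langle\bar Z^i_{t-},G^{ij}_t\rangle\,dW^{ij}_t\Big|\le C\Omega^{-\gamma}. \tag{26}$$
By (14) and (25), the martingale term has second moment at most $C/n$. Together with (18), this completes the proof. ∎

### A.4. Proof of Theorem 3

The assumption implies $m\to\infty$. The rewriting in Section 4 does not change $\ell^{ij}$. This is clear for the cutoff and the rescaling. For commuting systems, both representations give $\partial_j(h\circ\Phi)(A^i_1)$.

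We first show that
$$\hat\theta-\theta=\frac1n\sum_i\sum_{j\ge1}\int_0^1\ell^{ij}_t\,dW^{ij}_t+o_P(n^{-1/2}). \tag{27}$$
For affine systems, $\langle Z_t,B_jv_t\rangle=\ell^j_t$. The argument for (19), with an arbitrary terminal time and test function, gives $E\|\bar Z_t-Z_t\|^2\le C/m$. So (27) follows from (14), (18) and (19).

For the other systems, eventually $m\ge\omega\ge n^{1/(2\gamma)}>n^a$, so Step 7 applies. By (10) and Gronwall's inequality for the second derivative of the flow, $|\nabla G^j_t|_{t,1}\le C\Omega^{1-\rho}$. Hence $|D_l(G^j_t\circ\phi_{r,t})|_{r,1}\le C\Omega^{1-\rho}$. Applying (21) to $G^j_t$, and then (14), (22) and (25), gives
$$E\big(\langle\bar Z_t,G^j_t\rangle-G^j_t(\tilde X_t)\big)^2\le C\Omega^{2-2\rho}/m+C\Omega^{-2\gamma}\to0.$$
Moreover, $G^j_t(\tilde X_t)-\ell^j_t\to0$ uniformly, because $\tilde F\to F$ and $\tilde h\to h$ in $C^1$. Now (27) follows from (14), (18) and (26).

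Next fix $t$ and $j$, and write $\Gamma=E\hat\Gamma\succeq I/L$. We have $\sum_i\ell^iu_i=\Gamma w$ and $|w|^2\le Cn$, and
$$\hat\Gamma^+\Gamma w-w=\hat\Gamma^+(\Gamma-\hat\Gamma)w-Qw.$$
By independence, $E|(\hat\Gamma-\Gamma)w|^2\le\sum_i|u_i|^2(u_i^\top w)^2\le|w|^2/m$. With Lemma 1 this gives $E|\hat\Gamma^+\Gamma w-w|^2\le Cn/m$. Replacing $\hat\Gamma^+\Gamma w$ by $w$ in (27) therefore changes the martingale by a term of variance $O(1/(nm))$. This proves (6).

Finally, put $\zeta^{ij}_t=u_i^\top w^j_t/\sqrt n$. Then $\sum_i(\zeta^{ij}_t)^2\le C$ and $(\zeta^{ij}_t)^2\le C/m$. The variables $\sum_j\int\zeta^{ij}dM^{ij}$ are independent and centred, with bounded total variance. The intensities are bounded, so the Burkholder–Rosenthal inequality bounds the sum of their fourth moments by
$$C\sum_{i,j}\Big\{\Big(\int_0^1(\zeta_t^{ij})^2dt\Big)^2+\int_0^1(\zeta_t^{ij})^4dt\Big\}\le\frac Cm\to0.$$
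Lyapunov's theorem gives the normal limit. ∎
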